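# A Short Proof of the Structure Theorem for Detection Under Integrity Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary state is to be detected from $m$ measurements, any $n$ of which may be rewritten by a fully informed attacker. Mo, Hespanha and Sinopoli reduced this minimax problem to an optimization over pairs of "mutually exclusive" sets: an optimal detector compares the Hamming distances from the received vector to the two sets of an optimal pair. We prove their theorem from one max–min inequality and one chain of equalities, with no auxiliary lemmas. The argument treats $n<m/2$ and $n\ge m/2$ together and allows arbitrary measurement distributions. Separately, we show that an optimal pair always exists, which the original proof presupposes.**

## I. Introduction

A monitoring system that gathers data over a network cannot trust every reading it receives. An intruder who has captured a sensor can make it report any value, and the system does not know which sensors have been captured. The designer therefore wants the detector with the smallest probability of error under the worst manipulation of $n$ out of $m$ measurements.

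Mo, Hespanha and Sinopoli [1] determined the form of this detector. Their main result [1, Theorems 2 and 3, Corollary 1] has three parts. First, the two sets on which a detector cannot be misled are contained in a mutually exclusive pair. Second, for any such pair, the rule that selects the nearer set cannot be misled on either set. Consequently, an optimal pair yields an optimal detector.

We give a shorter proof of all three parts. We regard a mutually exclusive pair as the two sets on which a family of local detectors is unanimous, where each local detector ignores $2n$ sensors. The main observation is that an arbitrary detector $f$ has explicit local detectors. One splits the ignored measurements into two halves $a$ and $b$ and takes
$$\max_a\,\min_b f.$$
This formula replaces the analysis of projected sets in [1]. In the other direction, a single local detector carries the correct answer from the true measurement vector to the unanimous vector nearest the received one. Neither direction passes through the distance between the two sets, and the case $n\ge m/2$ needs no separate argument.

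### Related Work

The proof in [1] rests on three lemmas. They show that certain projections are disjoint, that mutually exclusive sets are at distance at least $2n+1$, and that the distances from any point to the two sets add up to at least $2n+1$. A fourth lemma handles $n\ge m/2$. Mo and Sinopoli [2] use local estimators in the corresponding scalar estimation problem, so the local point of view is not new.

The shortest related argument that we know is due to Yang et al. [3, Theorem 1]. For perturbations bounded by $r$ in a norm, they reduce robust classification to an optimization over sets at mutual distance at least $2r$. To reach the theorem of [1] along this route, one must adapt the argument to the Hamming distance and then convert separated pairs into mutually exclusive pairs and back. Our proof omits this intermediate problem. Bhagoji et al. [4] and Pydi and Jog [5] give a different description of the optimal error, through optimal transport.

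Two of our ingredients are classical. The max–min expression is the lower value of a zero-sum game, and the nearest-point argument is minimum distance decoding [6], which Tramèr [7] has applied to robust classification. Unanimity over inputs with two blocks removed also appears, as a sufficient condition for robustness, in the work of Xiang et al. [8] on adversarial patches.

Existence of optimal robust classifiers is proved by Awasthi et al. [9] for norm balls, and by Bungert et al. [10] for open balls in separable metric spaces under technical conditions. The Hamming distance on $\mathbb R^m$ is neither induced by a norm nor separable. Our existence proof borrows convex relaxation and rounding by level sets from [10] and applies them to the local detectors.

Section II fixes the model, and Section III contains the complete proof of the main result. Section IV adds the existence statement and derives two explicit detectors of [1]. Section V concludes, and the appendix proves existence.

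## II. Problem Formulation

The state $\theta$ equals $+1$ with probability $p^+$ and $-1$ with probability $p^-=1-p^+$. The measurement vector $y\in\mathbb R^m$ has law $\mu$ when $\theta=+1$ and law $\nu$ when $\theta=-1$. Unless stated otherwise, $\mu$ and $\nu$ are arbitrary Borel probability measures. In particular, we do not need the independence and absolute continuity assumed in [1].

Let $d(x,y)$ be the number of coordinates in which $x$ and $y$ differ. For $X\subseteq\mathbb R^m$, put $d(x,X)\triangleq\min_{w\in X}d(x,w)$, with $d(x,\emptyset)=\infty$. The minimum over a nonempty set is attained because $d$ takes finitely many values.

A detector is any function $f:\mathbb R^m\to\{-1,+1\}$. Fix an integer $0\le n\le m$. The attacker knows $f$, $\theta$ and $y$, and may replace $y$ by any $x$ with $d(x,y)\le n$. Hence, when $\theta=s$, the detector is correct under every attack exactly when $y$ belongs to
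$$Y^s(f)\triangleq\{y: f(x)=s\ \text{ whenever }d(x,y)\le n\}.$$
In superscripts we abbreviate $s=\pm1$ to $\pm$. As in [1], the worst-case probability of error and its optimal value are
$$P_e(f)\triangleq 1-p^+\underline\mu(Y^+(f))-p^-\underline\nu(Y^-(f)),\qquad P_e^*\triangleq\inf_f P_e(f).\tag{1}$$
Here $\underline\mu(W)\triangleq\sup\{\mu(S):S\subseteq W,\ S\text{ Borel}\}$ is the inner measure, and $\underline\nu$ is defined in the same way. Section III uses only the fact that inner measures increase with the set.

## III. Optimal Detector Design

Let $k\triangleq\max(m-2n,0)$. Throughout, $\mathcal I$ ranges over the $k$-element subsets of $\{1,\dots,m\}$, and $y_{\mathcal I}\in\mathbb R^k$ consists of the coordinates of $y$ indexed by $\mathcal I$. The space $\mathbb R^0$ is a single point.

*Definition 1:* A *local family* $g=(g_{\mathcal I})$ consists of one function $g_{\mathcal I}:\mathbb R^k\to\{-1,+1\}$ for each $\mathcal I$. Its unanimity sets are
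$$X^s(g)\triangleq\{y\in\mathbb R^m: g_{\mathcal I}(y_{\mathcal I})=s\ \text{ for all }\mathcal I\},\qquad s=\pm1.$$

For $n<m/2$, the pairs $(X^+(g),X^-(g))$ are exactly the mutually exclusive pairs of [1, Definition 1]. The set called $X_{\mathcal I}$ there is $\{g_{\mathcal I}=+1\}$, and its complement is $\{g_{\mathcal I}=-1\}$.

To each local family we attach the cost
$$R(g)\triangleq 1-p^+\underline\mu(X^+(g))-p^-\underline\nu(X^-(g)),\tag{2}$$
which is the objective in [1, (11)], and the distance rule
$$f_g(x)\triangleq\begin{cases}+1& d(x,X^-(g))\ge d(x,X^+(g))\\ -1& d(x,X^-(g))< d(x,X^+(g)).\end{cases}\tag{3}$$

The next three statements hold for all $0\le n\le m$. For $n<m/2$ they are Theorem 2, Theorem 3 and Corollary 1 of [1].

*Theorem 1:* For every detector $f$ there is a local family $g$ such that $Y^s(f)\subseteq X^s(g)$ for $s=\pm1$.

*Theorem 2:* Every local family $g$ satisfies $X^s(g)\subseteq Y^s(f_g)$ for $s=\pm1$.

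*Corollary 1:* $P_e^*=\inf_g R(g)$, and the distance rule $f_g$ is an optimal detector whenever $g$ minimizes $R$.

*Proof:* Compare (1) with (2). Theorem 1 gives $\inf_gR(g)\le P_e(f)$ for every $f$. Theorem 2 gives $P_e(f_g)\le R(g)$ for every $g$. ■

*Remark 1:* If $n\ge m/2$, then $\mathcal I=\emptyset$ and a local family is a single sign $s$. Its cost is $1-p^s$ and its distance rule is the constant $s$. Corollary 1 thus says that it is optimal to announce the a priori more likely state, which is [1, Theorem 1].

### A. Proof of Theorem 1

Fix $\mathcal I$. At most $2n$ coordinates lie outside $\mathcal I$, so we can divide them into two blocks of size at most $n$. Write vectors as $y=(z,a,b)$, where $z=y_{\mathcal I}$ and $a,b$ are the two blocks. Define
$$g_{\mathcal I}(z)\triangleq\max_{a'}\,\min_{b'}f(z,a',b').\tag{4}$$
The extrema exist because $f$ has at most two values. Choosing $a'=a$ for a lower bound and $b'=b$ for an upper bound, we obtain
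$$\min_{b'}f(z,a,b')\ \le\ g_{\mathcal I}(z)\ \le\ \max_{a'}f(z,a',b).\tag{5}$$
Every argument of $f$ in (5) differs from $y$ in at most one block, hence in at most $n$ coordinates. If $y\in Y^s(f)$, both ends of (5) therefore equal $s$. This holds for every $\mathcal I$, so $y\in X^s(g)$. ■

### B. Proof of Theorem 2

Let $y\in X^s(g)$, let $d(x,y)\le n$, and put $t=f_g(x)$. By (3), $X^t(g)$ is at least as close to $x$ as $X^s(g)$ is, so it contains a point $w$ with $d(x,w)\le n$. Discard the at most $2n$ coordinates in which $y$ or $w$ differs from $x$, and choose $\mathcal I$ among those that remain. Then $y_{\mathcal I}=w_{\mathcal I}$, and so
$$s=g_{\mathcal I}(y_{\mathcal I})=g_{\mathcal I}(w_{\mathcal I})=t.\tag{6}$$
Thus $f_g(x)=s$ whenever $d(x,y)\le n$, which means $y\in Y^s(f_g)$. ■

This completes the proof of the main result.

*Remark 2:* Two elementary facts are shared with the proof in [1]. The bounds in (5) are compatible because a row and a column of the array $f(z,\cdot,\cdot)$ always meet, and the meeting point is the spliced vector of [1, Lemma 3]. The count before (6) is the triangle inequality for three points. What we avoid is the layer of statements about projections and distances of sets that [1] builds on these facts. Table I lists the steps that are replaced.

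| Result of [1] | Steps used in [1] | Replacement |
|---|---|---|
| Theorem 1 | Lemma 2 and a case analysis | The case $k=0$ of Corollary 1 |
| Theorem 2 | Project $Y^\pm(f)$, prove disjointness (Lemma 3), take complements and preimages | Formula (4) and inequality (5) |
| Theorem 3 | Bound the distance between the sets (Lemma 4), then a sum of distances (Lemma 5), then each distance | Equation (6) |
| Theorem 5 | Compute both distances exactly (Lemma 12) | Theorem 2, as in Section IV-B |

TABLE I. The steps of [1] and their replacements

## IV. Existence and Explicit Detectors

The proof of Corollary 1 in [1] starts from an optimal pair without showing that there is one. The following supplement makes the result unconditional. It is not used in Section III, and we defer its proof to the appendix.

*Theorem 3:* For all Borel probability measures $\mu,\nu$ and all $0\le n\le m$, the infimum of $R$ over all local families is attained by a family of Borel functions. Hence an optimal detector of the form (3) exists.

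### A. Optimal Detector for $n=(m-1)/2$

Here $k=1$, so each local detector reads one sensor. We recover [1, Theorem 4]. The sensor-by-sensor improvement below is the one used in [1], but Theorem 3 lets us skip its analysis of inner measures of products.

*Corollary 2:* Let $m=2n+1$, $\mu=\prod_i\mu_i$ and $\nu=\prod_i\nu_i$, where $\mu_i$ and $\nu_i$ are mutually absolutely continuous with log-likelihood ratio $\Lambda_i=\log(d\mu_i/d\nu_i):\mathbb R\to\mathbb R$. Then $R$ is minimized by a family with $\{g_i=+1\}=\{\Lambda_i\ge\eta_i\}$ for some thresholds $\eta_i\in[-\infty,\infty]$. The majority vote of this family is an optimal detector.

*Proof:* Take a Borel minimizer $g$ and put $A_i=\{g_i=+1\}$. Then
$$1-R(g)=p^+\prod_i\mu_i(A_i)+p^-\prod_i\bigl(1-\nu_i(A_i)\bigr).$$
As a function of a single $A_i$, this equals $c^-+\int_{A_i}(c^+e^{\Lambda_i}-c^-)\,d\nu_i$ for some constants $c^\pm\ge0$. It is maximized by the set $\{c^+e^{\Lambda_i}\ge c^-\}$, which has the required form. Replacing $A_1,\dots,A_m$ in turn therefore preserves optimality. Finally, changing $n$ of $2n+1$ unanimous votes does not change the majority. Hence the majority vote has error at most $R(g)=P_e^*$. ■

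### B. The Truncated Sum Detector

Theorem 2 also gives a short proof of [1, Theorem 5], which identifies the heuristic detector proposed there. In that setting the functions $\Lambda_i$ below are the log-likelihood ratios, and their unboundedness is assumption (H1) of [1].

*Corollary 3:* Let $n<m/2$, let each $\Lambda_i:\mathbb R\to\mathbb R$ be unbounded above and below, and fix a threshold $\eta$. Set $g_{\mathcal I}(y_{\mathcal I})=+1$ exactly when $\sum_{i\in\mathcal I}\Lambda_i(y_i)\ge\eta$. Let $T(x)$ be the sum of the scores $\Lambda_i(x_i)$ with the $n$ largest and the $n$ smallest omitted. Then $f_g(x)=+1$ if and only if $T(x)\ge\eta$.

*Proof:* Suppose that $T(x)\ge\eta$. Change the $n$ coordinates of $x$ with the smallest scores so that their scores exceed all the original ones, and call the result $y$. The $m-2n$ smallest scores of $y$ add up to $T(x)$, so $y\in X^+(g)$. Since $d(x,y)\le n$, Theorem 2 gives $f_g(x)=+1$.

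If $T(x)<\eta$, push the $n$ largest scores below all the original ones instead. Now the $m-2n$ largest scores of $y$ add up to $T(x)$, so $y\in X^-(g)$ and $f_g(x)=-1$. ■

## V. Conclusion

The structure theorem of Mo, Hespanha and Sinopoli follows from two explicit constructions. The max–min formula (4) turns a detector into a local family, and the distance rule (3) turns a local family into a detector. Neither construction increases the cost, so the two optimization problems have the same value. The local formulation also shows that this value is attained. It does not by itself provide an efficient way to compute an optimal family for general $m$ and $n$.

## VI. Appendix

### A. Proof of Theorem 3

We first show that restricting to Borel families does not change $\inf R$. Take any local family $g$ and any $\varepsilon>0$. Finite Borel measures on $\mathbb R^m$ are inner regular, so there is a compact set $K\subseteq X^+(g)$ with $\mu(K)\ge\underline\mu(X^+(g))-\varepsilon$. Let $h_{\mathcal I}$ equal $+1$ on the compact set $\{y_{\mathcal I}:y\in K\}$ and $-1$ elsewhere. Then $h$ is Borel and $K\subseteq X^+(h)$. Moreover $h_{\mathcal I}\le g_{\mathcal I}$, so $X^-(g)\subseteq X^-(h)$. Hence $R(h)\le R(g)+\varepsilon$.

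Next we relax the problem. Let $\rho_{\mathcal I}$ be the image of $\mu+\nu$ under $y\mapsto y_{\mathcal I}$. In the Hilbert space $\bigoplus_{\mathcal I}L^2(\rho_{\mathcal I})$, let $C$ be the set of families $\varphi$ with $|\varphi_{\mathcal I}|\le1$ almost everywhere for every $\mathcal I$. This set is nonempty, closed, bounded and convex. On $C$ define
$$\widetilde R(\varphi)\triangleq p^+\!\int\frac{1-\min_{\mathcal I}\varphi_{\mathcal I}(y_{\mathcal I})}{2}\,d\mu+p^-\!\int\frac{1+\max_{\mathcal I}\varphi_{\mathcal I}(y_{\mathcal I})}{2}\,d\nu.$$
This functional is convex and agrees with $R$ on Borel local families. It is well defined and continuous on $C$ because
$$|\widetilde R(\varphi)-\widetilde R(\psi)|\le\sum_{\mathcal I}\int|\varphi_{\mathcal I}-\psi_{\mathcal I}|\,d\rho_{\mathcal I}\le\sqrt2\sum_{\mathcal I}\|\varphi_{\mathcal I}-\psi_{\mathcal I}\|_{L^2(\rho_{\mathcal I})}.$$
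A continuous convex function on a nonempty closed bounded convex subset of a Hilbert space attains its minimum [11, Corollary 3.23]. Let $\varphi$ be a minimizer, represented by Borel functions with values in $[-1,1]$. By the first paragraph, $\widetilde R(\varphi)\le\inf R$.

Finally we round. Draw $\tau$ uniformly from $(-1,1)$, and let $g^\tau_{\mathcal I}$ equal $+1$ where $\varphi_{\mathcal I}>\tau$ and $-1$ elsewhere. Then
$$y\notin X^+(g^\tau)\iff\min_{\mathcal I}\varphi_{\mathcal I}(y_{\mathcal I})\le\tau,\qquad y\notin X^-(g^\tau)\iff\max_{\mathcal I}\varphi_{\mathcal I}(y_{\mathcal I})>\tau.$$
For fixed $y$, the probabilities of these two events are the two integrands in $\widetilde R(\varphi)$. Fubini's theorem gives
$$\mathbb E\,R(g^\tau)=\widetilde R(\varphi)\le\inf R.$$
Since $R(g^\tau)\ge\inf R$ for every $\tau$, almost every $g^\tau$ is a Borel minimizer of $R$. Its distance rule is optimal by Corollary 1. ■
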